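# Sharp Worst-Case Convergence Orders of Conditional Randomized Block Kaczmarz Iterations for Distributed Massive MIMO Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multi-step conditional randomized block Kaczmarz (MCRBK) detector draws each of its $r$ distributed units (DUs) from those not used in the last $f$ steps. It thus connects independent sampling ($f=0$) with the cyclic ring ($f=r-1$). This paper determines its worst-case convergence for every $f$, up to absolute constants, under uniform sampling and unit step-size. Let $\lambda\le 1/2$ be a lower bound on the sum of the block projections, and put $d=r/(r-f)$. Over all channels and block sizes, the asymptotic number of loops needed to reduce the mean-square transient error by a constant factor is of order $d/\lambda+d^2$ for every $f\le r-2$. For $f=r-1$ it is known to be of order $r^2/\lambda$. Hence, when $\lambda\le1/r$, leaving two DUs eligible instead of one improves the worst case by a factor of order $r$. It is also proved that a short memory strictly improves the guarantee $1-\lambda/r$ of independent sampling on every channel, by an amount that is sharp to first order at $\lambda=1$. The noise floor is not studied.**

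***Index Terms*—Distributed detection, massive MIMO, block Kaczmarz method, sampling without replacement, card shuffling.**

## I. Introduction

In a decentralized massive MIMO receiver, the antennas are divided among $r$ distributed units (DUs), and one estimate is handed from DU to DU [1], [2]. The block Kaczmarz method suits this architecture, because each step is a projection determined by the data of one DU. Its speed depends on the order in which the DUs are visited.

The two extreme orders are well understood. Let $\lambda$ be the smallest eigenvalue of the sum of the $r$ projections, and call $r$ steps a *loop*. Independent uniform sampling reduces the error by a constant factor in $O(1/\lambda)$ loops [3]–[5]. A cyclic order needs $O(r^2/\lambda)$ loops, and Sun and Ye showed that this is attained [6]. Finer cyclic bounds are given in [7], [8]. Drawing a fresh permutation in every loop is a different process, studied in [9], [10]. Forbidding only the most recent index appears in [11].

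Wang, Pan, Huang, Jin and Caire [1] proposed MCRBK, which forbids the last $f$ indices. They argue that convergence improves steadily with $f$, and they recommend $f=r-1$. Their rate parameter, however, depends only on the singular values of the separate blocks. Its derivation [1, eq. (23)] bounds the projection of the error below by a positive multiple of the error, which fails when a DU has fewer antennas than there are users. To the author's knowledge, the true worst-case order for intermediate $f$ has not been determined.

This paper determines it for uniform sampling and the transient error. With $d=r/(r-f)$, the contributions are as follows.

- For $f\le r-2$ and $\lambda\le1$, the convergence time is $O(d/\lambda+d^2)$ loops on every channel. The cyclic bound suggests a penalty $d^2$ multiplying $1/\lambda$. In fact $d^2$ is only additive.
- For unit step-size and $1\le f\le cr/(1+\lambda)$, with $c$ a small absolute constant, the asymptotic contraction per step is strictly below $1-\lambda/r$ on every channel.
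- For $\lambda\le1/2$, both terms of $d/\lambda+d^2$ are necessary. The term $d^2$ occurs with one antenna per DU. The construction for $d/\lambda$ uses up to $r$ antennas per DU.

**TABLE I.** Worst-case loops per constant error reduction ($\lambda\le1/2$, unit step-size).

| Memory | Order | Source |
|---|---|---|
| $f=0$ | $1/\lambda$ | [3]–[5] |
| $1\le f\le r-2$ | $d/\lambda+d^2$ | this paper |
| in particular $f=r-2$ | $r/\lambda+r^2$ | this paper |
| $f=r-1$ | $r^2/\lambda$ | [6] |

Several tools are borrowed. Lifting the mean-square error to a linear recursion is standard [12]. Measuring a nonreversible chain by a smallest singular value follows Chatterjee [13]. The index sequence is the bottom-to-top shuffle, whose mixing was analyzed in [14], [15]. Lemma 2 uses path coupling [16] and comparison with random transpositions [17], [18]. The channel in Section V-B is that of [6].

Section II gives the model. Section III proves the upper bound, Section IV treats short memory, and Section V constructs the worst channels. Section VI concludes.

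*Notation:* $\|\cdot\|$ is a Hilbert or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\dagger$ is the pseudoinverse. The letters $c,C$ and the symbols $O(\cdot),\asymp$ refer to positive absolute constants. Throughout, $r\ge2$, $g=r-f$ and $d=r/g$.

## II. Preliminary

### A. The MCRBK Iteration

Let $\mathbf y=\mathbf H\mathbf x+\mathbf n$ with $\mathbf H\in\mathbb C^{N\times K}$, and let DU $j$ hold the row block $(\mathbf H_j,\mathbf y_j)$. With step-size $\alpha\in(0,1]$, the iteration is
$$\mathbf x^t=\mathbf x^{t-1}+\alpha\mathbf H_{j_t}^\dagger(\mathbf y_{j_t}-\mathbf H_{j_t}\mathbf x^{t-1}).$$
The index $j_t$ is uniform among the DUs not used in the preceding $\min(f,t-1)$ steps. Put
$$P_j=\mathbf H_j^\dagger\mathbf H_j,\quad B_j=\alpha P_j,\quad Q_j=I-B_j,\quad \Pi_T=Q_{j_T}\cdots Q_{j_1}.$$
Then $\mathbf x^T-\mathbf x$ is the sum of $e_T=\Pi_Te_0$, where $e_0=\mathbf x^0-\mathbf x$, and a noise term that does not depend on $\mathbf x^0$. We study the transient $e_T$.

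More generally, let $B_1,\dots,B_r$ be self-adjoint operators on a $K$-dimensional Hilbert space $V$ with
$$0\preceq B_j\preceq I,\qquad A:=\sum_jB_j\succeq\lambda I,\qquad\lambda>0.\tag{1}$$
This also covers block coordinate descent on a positive definite quadratic, in the energy norm. Writing $|y|_j^2=\langle y,B_jy\rangle$, we have
$$\|B_jy\|\le|y|_j\le\|y\|,\qquad \|Q_jy\|^2\le\|y\|^2-|y|_j^2.\tag{2}$$
The asymptotic contraction per step and the convergence time in loops are
$$\rho_f=\limsup_{T\to\infty}\big(E\|\Pi_T\|_F^2\big)^{1/T},\qquad \tau_f=\frac1{r\log(1/\rho_f)}.$$

### B. Conditional Sampling as a Shuffle

An *ordering* is a bijection $w$ from the positions $\{0,\dots,r-1\}$ to the DUs. Positions $0,\dots,f-1$ hold the forbidden DUs, most recent first. The remaining $g$ positions hold the eligible DUs, called the *pool*. Let $R(p)=p+1 \bmod r$, and set
$$w_t=w_{t-1}\pi_tR^{-1},\qquad j_t=w_t(0),$$
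where the $\pi_t$ are independent uniform permutations of the pool positions. Take $w_0$ uniform. Then every $w_t$ is uniform, and by symmetry $(j_t)$ has the law of Section II-A.

Let $L^2$ be the space of $V$-valued functions of the ordering, with $\|u\|^2=E\|u(w_0)\|^2$ and mean $\bar u$. Define
$$(\mathcal Tu)(w)=E[Q_{j_1}u(w_0)\mid w_1=w],\qquad \mathcal L=I-\mathcal T.$$
The operator $\mathcal T$ is a contraction, and the Markov property gives $(\mathcal T^Tu)(w_T)=E[\Pi_Tu(w_0)\mid w_T]$. Therefore
$$\|\mathcal T^Tu\|^2\le E\|\Pi_Tu(w_0)\|^2\le\max_w\|u(w)\|^2\,E\|\Pi_T\|_F^2.\tag{3}$$
In particular, $\rho_f\ge|\mu|^2$ for every eigenvalue $\mu$ of $\mathcal T$.

Second moments obey a recursion of the same kind. On $K\times K$ matrices with the Frobenius norm, put $\tilde Q_jX=Q_jXQ_j$. The operators $I-\tilde Q_j$ satisfy (1) with the same $\lambda$, since $Q_j\otimes\bar Q_j\preceq Q_j\otimes I$. If $\tilde{\mathcal T}$ is the corresponding operator, then
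$$X_t(w):=E[e_te_t^H\mid w_t=w]\quad\text{satisfies}\quad X_t=\tilde{\mathcal T}^tX_0.\tag{4}$$

## III. Convergence of MCRBK With Arbitrary Memory

Define
$$\Phi=\begin{cases}d/\lambda+d^2,& f\le r-2,\\ r^2/\lambda,& f=r-1.\end{cases}$$

**Theorem 1.** *Assume (1) with $\lambda\le1$. For every $0\le f\le r-1$, every fixed $e_0$ and every $T$,*
$$E\|e_T\|^2\le2\sqrt K\,\exp\!\Big(-\frac{cT}{r\Phi}\Big)\|e_0\|^2 .$$
*In particular, $\tau_f\le C\Phi$.*

The proof shows that a vector which survives for long must be nearly independent of the ordering. Its mean then has a small residual at every DU.

### A. Exchanging Two Eligible DUs

Start from any ordering and any vector $y_0$. Put $y_s=Q_{j_s}y_{s-1}$ and
$$D_s=E|y_{s-1}|_{j_s}^2=\frac1gE\sum_{j\text{ eligible at step }s}|y_{s-1}|_j^2 .$$
By (2), $\sum_{s\le T}D_s\le\|y_0\|^2-E\|y_T\|^2$.

**Lemma 1.** *If $1\le s\le t$ and $t-s+1\le\min(f,g/2)$, then*
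$$E|y_t|_{j_s}^2\le6D_{t+1}+12D_s.\tag{5}$$
*If $t\le\min(f,g/2)$, then*
$$E\|y_t-y_0\|^2\le15\sum_{s\le t}D_s+6tD_{t+1}.\tag{6}$$

*Proof.* Let $U$ be the set of DUs that are eligible at step $s$ and are not chosen in steps $s,\dots,t$. Then $|U|\ge g/2$, and all of $U$ is eligible at step $t+1$.

For $i\in U$, replace $j_s$ by $i$. The new path of length $t$ is admissible and has the same probability $g^{-t}$. Since $j_s$ is not repeated before step $t+1$, it belongs to the set $U$ of the new path. Hence $(\text{path},i)\mapsto(\text{new path},j_s)$ is a probability-preserving involution.

Let $y_t'$ be the iterate on the new path. The later factors are common contractions, so
$$|y_t|_{j_s}\le|y_t'|_{j_s}+|y_{s-1}|_{j_s}+|y_{s-1}|_i .$$
Square this, sum over $i\in U$, divide by $g$ and take expectations. By the involution, the first term on the right contributes at most $3D_{t+1}$. Each of the other two contributes at most $3D_s$. This proves (5).

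For (6), expanding the square gives
$$\|y_t-y_{s-1}\|^2-\|y_t-y_s\|^2\le-2\operatorname{Re}\langle y_t-y_{s-1},B_{j_s}y_{s-1}\rangle\le3|y_{s-1}|_{j_s}^2+|y_t|_{j_s}^2 .$$
Sum over $s$ and apply (5). ∎

### B. Functions That Change Slowly Along the Shuffle

For $u\in L^2$ and a permutation $\pi$ of the positions, let $\mathcal N(\pi)=\|u(\cdot\,\pi)-u\|$. Then $\mathcal N(\pi^{-1})=\mathcal N(\pi)$ and $\mathcal N(\pi\pi')\le \mathcal N(\pi)+\mathcal N(\pi')$.

**Lemma 2.** *Let $g\ge2$, $1\le m\le\min(f,g/2)$ and $\varepsilon=E\|u(w_m)-u(w_0)\|^2$. Then*
$$\mathcal N(R^m)^2\le C\varepsilon,\qquad\|u-\bar u\|^2\le Cd\,(r/m)^2\varepsilon.$$

*Proof.* We have $w_m=w_0\pi_*R^{-m}$. Here $\pi_*$ is the product of independent uniform permutations of the intervals $I_s=[f-s,r-1-s]$, taken in the order $s=0,\dots,m-1$. Their union is $J=[f-m+1,r-1]$. Let $(\mathcal S\phi)(w)=E\phi(w\pi_*)$, and let $\mathcal E$ be the average over all permutations of $J$.

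*Step 1: $\mathcal S$ contracts.* For scalar $\phi$, let $\operatorname{Lip}\phi$ be the largest change of $\phi$ under one transposition in $J$. Follow the two transposed DUs through the shuffles. If both lie in $I_s$ just before its shuffle, that shuffle absorbs the transposition. A DU in $I_s$ falls outside $I_{s+1}$ with probability $1/g$. So the first of the two to enter is still present when the second enters, with probability at least $1-(m-1)/g\ge1/2$.

Thus $\operatorname{Lip}(\mathcal S\phi)\le\frac12\operatorname{Lip}\phi$, while $\mathcal S^*$ does not increase $\operatorname{Lip}$. Every eigenvalue of $\mathcal S^*\mathcal S$ on $\ker\mathcal E$ is therefore at most $1/2$. Coordinatewise, for all $\phi\in L^2$,
$$\|\phi\|^2-\|\mathcal S\phi\|^2\ge\tfrac12\|\phi-\mathcal E\phi\|^2.$$

Take $\phi(w)=u(wR^{-m})$. Then
$$\varepsilon=\|\phi\|^2-\|\mathcal S\phi\|^2+\|\mathcal S\phi-u\|^2 .$$
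Since $\mathcal S\mathcal E=\mathcal E$, the functions $u$, $\phi$, $\mathcal S\phi$ and $\mathcal E\phi$ are within $C\sqrt\varepsilon$ of one another. Hence $\mathcal N(R^m)\le C\sqrt\varepsilon$, and $\mathcal N(\pi)\le C\sqrt\varepsilon$ for every permutation $\pi$ of $J$.

*Step 2: permutations moving at most $g$ positions.* Mark the positions that such a permutation moves. While some mark lies outside $J$, pack the at most $g-1$ marks inside $J$ at its lower end, and apply $R^m$. Those marks stay in $J$, because $|J|=g+m-1$, and the others advance by $m$. After at most $\lceil r/m\rceil$ rounds all marks lie in $J$.

The permutation is thus conjugate to a permutation of $J$ by a word of length $O(r/m)$ in the moves of Step 1. Its $\mathcal N$-value is at most $C(r/m)\sqrt\varepsilon$.

*Step 3: comparison.* Consider the walk that transposes two independent uniform positions. Its eigenvalues on functions of mean zero lie in $[-1+2/r,\,1-2/r]$ [17]. A product $\pi$ of $h=\lfloor g/2\rfloor$ such transpositions moves at most $g$ positions, and
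$$\tfrac12E\mathcal N(\pi)^2\ge\big(1-(1-2/r)^h\big)\|u-\bar u\|^2\ge\frac1{3d}\|u-\bar u\|^2 .$$
Step 2 completes the proof. ∎

**Lemma 3.** *Assume (1), $g\ge2$ and $f\ge g/2$. If $\|u\|=1$ and $\sigma=\|\mathcal Lu\|$, then*
$$E|u(w_0)|_{j_1}^2\le2\sigma,\qquad\|u-\bar u\|^2\le Crd^2\sigma,\qquad\langle\bar u,A\bar u\rangle\le Crd\,\sigma.\tag{7}$$
*Consequently, the smallest singular value of $\mathcal L$ is at least $c/(r\Phi)$.*

*Proof.* Run the iteration from $y_0=u(w_0)$, and average the quantities in Lemma 1 over $w_0$. Since $\|u-\mathcal T^Tu\|\le T\sigma$,
$$\sum_{s\le T}D_s\le1-\|\mathcal T^Tu\|^2\le2T\sigma,\qquad E\|u(w_T)-y_T\|^2\le2-2\operatorname{Re}\langle u,\mathcal T^Tu\rangle\le2T\sigma .$$
The case $T=1$ gives the first claim.

Let $m_0=\lfloor g/2\rfloor$. By averaging, some integer $m\in[m_0/2,m_0]$ has $D_{m+1}\le8\sigma$. Note that $m\ge g/6$. By (6), $E\|u(w_m)-u(w_0)\|^2\le Cg\sigma$. Lemma 2 now gives the second claim, together with $\mathcal N(R^m)^2\le Cg\sigma$.

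For the third claim, let $p_j(w)$ be the position of DU $j$. Put $h_j=p_j/m$ and $u_j=E[u\mid p_j\ge r-m]$. We have
$$h_j(wR^{-m})-h_j(w)=1-\frac rm\mathbf 1\{p_j\ge r-m\},$$
and therefore
$$\bar u-u_j=E\big[(u(wR^m)-u(w))\,h_j(w)\big].$$
The covariance matrix of $(h_1,\dots,h_r)$ has norm $r(r+1)/(12m^2)\le Cd^2$. As $u(wR^m)-u(w)$ has mean zero, Bessel's inequality gives
$$\sum_j\|\bar u-u_j\|^2\le Cd^2\mathcal N(R^m)^2\le Crd\,\sigma .$$
The last $m$ positions belong to the pool, so Jensen's inequality gives $\sum_j|u_j|_j^2\le(rg/m)D_1\le Cr\sigma$. The triangle inequality now proves the third claim.

Finally, $1=\|\bar u\|^2+\|u-\bar u\|^2\le Cr\sigma(d/\lambda+d^2)$. ∎

### C. Proof of Theorem 1

*Case $g=1$.* In any one loop, (2) gives $|y_0|_{j_s}\le\sum_{t\le s}|y_{t-1}|_{j_t}$. Hence
$$\lambda\|y_0\|^2\le r^2\big(\|y_0\|^2-\|y_r\|^2\big),$$
which is the classical cyclic bound.

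*Case $g\ge2$, $f\le g/2$.* Start from any ordering. For $t\ge f$, split the DUs into eligible and forbidden ones and use (5):
$$\lambda E\|y_t\|^2\le(g+6f)D_{t+1}+12\sum_{s=t-f+1}^tD_s .$$
Summing over $f\le t<T$ gives $\lambda(T-f)E\|y_T\|^2\le18r\|y_0\|^2$. The mean-square error therefore halves within $38r/\lambda$ steps, and this can be iterated.

*Case $g\ge2$, $f>g/2$.* Apply Lemma 3 to $\tilde{\mathcal T}$. The smallest singular value of $I-\tilde{\mathcal T}$ is at least $s=c/(r\Phi)$, where we take $c\le1$. Put $\xi_*=1+s/2$. Then $\|(I-\xi\tilde{\mathcal T})^{-1}\|\le2/s$ for $1\le\xi\le\xi_*$.

By (4), for $|\xi|<1$,
$$\sum_t\xi^tE\|e_t\|^2=\langle I,(I-\xi\tilde{\mathcal T})^{-1}e_0e_0^H\rangle .$$
This series has nonnegative coefficients, and its sum has no singularity on $[0,\xi_*]$. By Pringsheim's theorem it converges at $\xi_*$, where it is at most $2\sqrt K\|e_0\|^2/s$. Since $E\|e_t\|^2$ is nonincreasing,
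$$E\|e_T\|^2\le\min\Big\{1,\frac{\sqrt K}{\xi_*^{T+1}-1}\Big\}\|e_0\|^2\le(1+\sqrt K)\,\xi_*^{-T-1}\|e_0\|^2 .\qquad∎$$

## IV. The Gain From a Short Memory

Theorem 1 ignores constant factors. For short memory the constant can be resolved, and it supports the intuition of [1].

**Theorem 2.** *Assume (1), let every $B_j=P_j$ be an orthogonal projection, and let $1\le f\le r/(8(1+\lambda))$. Then*
$$\rho_f\le1-\frac{\lambda}{r-f+C(1+\lambda)f^2/r}.$$

*Proof.* The map $\tilde{\mathcal T}$ preserves the cone of positive semidefinite functions. By the Perron–Frobenius theorem for cones, its spectral radius $\rho\ge\rho_f$ has an eigenfunction $X$ in that cone. Choose a random $e_0$ with $E[e_0e_0^H\mid w_0]=X(w_0)$, normalized so that $E\|e_0\|^2=1$. The mean of any quadratic form in $e_t$ with coefficients depending on $w_t$ is then proportional to $\rho^t$. Put
$$\delta=1-\rho,\qquad S(y)=\langle y,(A-\lambda I)y\rangle,\qquad\eta=ES(e_0),\qquad W=E\sum_{j\text{ forbidden}}\|P_je_0\|^2 .$$
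Then $D_t=\delta\rho^{t-1}$ and
$$\lambda+\eta=g\delta+W.\tag{8}$$

If $\lambda\le g\delta$ we are done. Otherwise $\eta<W$ and $\rho^f\ge1-f\lambda/g\ge1/2$. Summing (5) with $t=f$ gives $\rho^fW\le18f\delta$. Hence
$$\eta<W\le36f\delta,\qquad E\langle e_0,Ae_0\rangle\le Cr\delta .$$
Write $\theta=f/r$. By (8), it suffices to show that $W\le C(1+\lambda)\theta f\delta$.

Let $G$ be the spectral projection of $A$ for $(2\lambda,\infty)$, so that $\langle Gy,AGy\rangle\le2S(y)$. Put $\Delta_s=P_{j_s}e_{s-1}$. Since $E\|Ge_1\|^2\le E\|Ge_0\|^2$,
$$E\|G\Delta_1\|^2\le2\operatorname{Re}E\langle Ge_0,\Delta_1\rangle\le\frac2g\big(2\eta+\sqrt{2\eta W}\big)\le C\theta\delta .$$
Here the sum over the pool was written as $A$ minus the sum over the forbidden DUs. The same bound holds for every $\Delta_s$.

Fix $s\le f$ and put $\Pi=Q_{j_f}\cdots Q_{j_{s+1}}$. Pythagoras' theorem gives, by induction,
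$$\|(I-\Pi)y\|^2\le\sum_{t=s+1}^f\|P_{j_t}y\|^2 .$$
So $E\|(I-\Pi)y\|^2\le(f/g)E\langle y,Ay\rangle$ whenever $y$ is determined by time $s$. Apply this to $(I-G)\Delta_s$ and to $e_{s-1}$. With $b=(I-\Pi)\Delta_s$ and $v=(I-\Pi)e_{s-1}$, we obtain
$$E\|b\|^2\le C(1+\lambda)\theta\delta,\qquad E\|v\|^2\le Cf\delta .$$

We have $e_f=e_s-v+b$, and $S(b)\le r\|b\|^2$. Therefore
$$E\langle v,Av\rangle\le\lambda E\|v\|^2+6\eta+3rE\|b\|^2\le C(1+\lambda)f\delta .$$
The involution of Lemma 1 leaves $v$ unchanged, so $E\|P_{j_s}v\|^2\le(2/g)E\langle v,Av\rangle$. Since $P_{j_s}e_s=0$, it follows that $E\|P_{j_s}e_f\|^2\le C(1+\lambda)\theta\delta$. Summing over $s$ bounds $\rho^fW$ as required. ∎

The bound is strictly below $1-\lambda/r$ when $1\le f\le cr/(1+\lambda)$. For mutually orthogonal blocks, $\lambda=1$ and $\rho_f=1-1/(r-f)$. The term $r-f$ therefore cannot be improved in general.

## V. Worst-Case Channels

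**Theorem 3.** *For every $0\le f\le r-1$ and $0<\lambda\le1/2$, there is a real channel with $r$ DUs and at most $r$ antennas per DU such that $\sum_jP_j\succeq\lambda I$ and, for $\alpha=1$, $\tau_f\ge c\Phi$.*

It suffices to construct orthogonal projections, since $\mathbf H_j$ can be any matrix whose rows form an orthonormal basis of the range of $P_j$. Below, $d_0$ is a large absolute constant and $c_0$ is a small one. Three channels cover all cases.

### A. Bounded $d$

Let DUs 1 and 2 have unit rows in $\mathbb R^2$ with inner product $1-\lambda$. Let any other DUs observe a third coordinate. Then $A\succeq\lambda I$.

Start in the plane, inside $\ker P_1$. Each visit to DU 1 or 2 multiplies the norm by $1$ or by $1-\lambda$, and there are $2T/r$ such visits on average. Jensen's inequality gives $E\|e_T\|^2\ge(1-\lambda)^{4T/r}\|e_0\|^2$. So $\tau_f\ge1/(8\lambda)$, which settles the case $d<d_0$.

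### B. The Terms $d^2$ and $r^2/\lambda$

Let $d\ge d_0$ and $0<\nu\le1/2$. Use coordinates $(z,\theta_1,\dots,\theta_r)$ with squared norm $\nu|z|^2+(1-\nu)\sum_j|\theta_j|^2$. Let $V$ be the orthogonal complement of the constants, and let $\ker P_j=\{z=\theta_j\}$.

The unit normals have Gram matrix $\nu I+(1-\nu)\mathbf 1\mathbf 1^T$, so $A\succeq\nu I$ on $V$. A visit to DU $j$ replaces both $z$ and $\theta_j$ by $\nu z+(1-\nu)\theta_j$.

Suppose that $\mu\ne1$ solves
$$\frac{\mu-\nu}{1-\nu}\,(g\mu-g+1)\,\mu^{f-1}=1.\tag{9}$$
Start with $z=1$, with $\theta_{w_0(p)}=\mu^{-p}$ for $p<f$, and with the value $(\mu-\nu)/(1-\nu)$ on the pool. Consider the means of $z$, of the value at each forbidden position, and of the pool average. By (9), each is multiplied by $\mu$ at every step.

The conserved sum $\nu z+(1-\nu)\sum_j\theta_j$ must then vanish, so the starting vector lies in $V$. Since $Ez_t=\mu^t$, (3) gives $\rho_f\ge|\mu|^2$.

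Put $\mu=e^{\omega}$ and $r'=r+\nu/(1-\nu)$. For small $g|\omega|$, the logarithm of the left side of (9) is
$$r'\omega+O\big((\nu+g(g-1))|\omega|^2\big).$$
By Rouché's theorem, it takes the value $2\pi\mathrm i$ within distance $C(\nu+g(g-1))/r^3$ of $2\pi\mathrm i/r'$. Hence
$$\tau_f\ge\frac{c\,r^2}{\nu+g(g-1)}.\tag{10}$$
For $g=1$, take $\nu=\lambda$. For $g\ge2$, take $\nu=1/2$ to get $\tau_f\ge cd^2$. This is enough when $\lambda\ge c_0/d$.

### C. The Term $d/\lambda$

It remains to treat $g\ge2$, $d\ge d_0$ and $\lambda\le c_0/d$. Consider real vectors $x=(o,z,\theta)$. There is one coordinate $z_a$ for each DU and one coordinate $\theta_{ab}=\theta_{ba}$ for each pair of DUs. Set
$$\|x\|^2=Mo^2+\sum_az_a^2+\frac1g\sum_{a<b}\theta_{ab}^2,\qquad M=\frac r{48\lambda}.$$
Let $V$ be the subspace on which $\sum_az_a+\frac1g\sum_{a<b}\theta_{ab}=0$. Define $\ker P_j=\{x\in V:\ell_j(x)=0\}$, where
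$$\ell_j(x)=(z_j-o)^2+\frac1g\sum_{a\ne j}(\theta_{aj}-z_a)^2 .$$
Each $P_j$ has rank at most $r$. Write $x_F=(0,z,\theta)$.

The idea is to give each DU a phase $\varphi_a$ that turns once per loop and vanishes when $a$ is visited. The moving configuration $o=1$, $z_a=\cos\varphi_a$, $\theta_{ab}=\cos(\varphi_a-\varphi_b)$ then nearly satisfies whichever DU is due. No fixed vector does so.

*Step 1: geometry.* For $x\in V$,
$$\tfrac12\ell_j(x)\le\|P_jx\|^2\le2\ell_j(x).\tag{11}$$
The left inequality follows from $\ell_j(x)=\ell_j(P_jx)\le2\|P_jx\|^2$.

For the right inequality, set $z_j$ to $o$ and each $\theta_{aj}$ to $z_a$. This moves $x$ by squared distance $\ell_j(x)$, and changes the sum defining $V$ by at most $\sqrt{2d\,\ell_j(x)}$. Restore that sum by shifting all $\theta_{ab}$ with $a,b\ne j$ equally. Their total weight is $\binom{r-1}2/g\ge2d$, so the extra squared distance is at most $\ell_j(x)$.

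Next let $Y=\frac1g\sum_j\sum_{a\ne j}(\theta_{aj}-z_a)^2$, and let $\bar z$ be the average of the $z_a$. Then
$$d\sum_a(z_a-\bar z)^2=\frac1g\sum_{a<b}(z_a-z_b)^2\le2Y,\qquad\frac1g\sum_{a<b}(\theta_{ab}-\bar z)^2\le6Y .$$
Since $x_F$ is orthogonal to the constants, $\|x_F\|^2\le8Y$. With (11), this gives
$$ro^2+\|x_F\|^2\le2\sum_j(z_j-o)^2+3\|x_F\|^2\le48\langle x,Ax\rangle .$$
In particular, $A\succeq\lambda I$.

Let $\hat o\in L^2$ be the constant unit function along the coordinate $o$, and let $u_\perp$ be the part of $u$ orthogonal to $\hat o$. Lemma 3 shows that $\mathcal L$ is invertible and that
$$\|u_\perp\|^2\le\Gamma\,\|u\|\,\|\mathcal Lu\|,\qquad\Gamma=Crd^2.\tag{12}$$

*Step 2: a test function.* Put
$$\omega=\frac{2\pi}{r+g},\quad\beta=e^{\mathrm i\omega},\quad\kappa=1-\beta^f\big(1+g(\beta-1)\big),\quad\zeta=-\frac{\bar\kappa\beta}{g(\beta-1)} .$$
Since $\beta^f=e^{-2\mathrm ig\omega}$, we have $\kappa=\mathrm ig\omega+O(d^{-2})$ and $\zeta=1+O(1/d)$.

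Let $\psi_a=\beta^{\min(p_a,f)}$, where $p_a$ is the position of DU $a$. Define $v\in L^2$ by
$$o(v)=\operatorname{Re}\zeta-c_*,\qquad z_a(v)=\operatorname{Re}(\zeta\psi_a)-c_*,\qquad\theta_{ab}(v)=\operatorname{Re}(\psi_a\bar\psi_b)-c_*,$$
with $c_*$ chosen so that $v(w)\in V$. The sum $\sum_a\psi_a=(1-\beta^f)/(1-\beta)+g\beta^f$ is $O(g)$ and does not depend on $w$. So $c_*$ is a constant of size $O(1/d)$, and
$$\langle v,\hat o\rangle\ge\sqrt M/2.\tag{13}$$
The DU just visited has $\psi=1$. Hence (11) gives
$$\|P_{j_1}v(w_1)\|^2\le2d\,|1-\zeta|^2\le C/d.\tag{14}$$

Let $\chi_a$ indicate that $a$ is in the pool of $w_0$, and let a prime denote the value at $w_1$. Given $w_0$,
$$E\psi_a'=\beta\psi_a+\frac\kappa g\chi_a,\qquad\operatorname{Cov}(\psi_a',\psi_b')=-\chi_a\chi_b\frac{|1-\beta^f|^2}{g^2}\quad(a\ne b).$$
Put $\eta_a=\operatorname{Re}(\zeta(\beta-1)\psi_a)=-\operatorname{Re}(\bar\kappa\beta\psi_a)/g$. Then $\eta_a=O(1/r)$. Also $\operatorname{Re}(\zeta\kappa)=O(d^{-2})$, and $\eta_a=O(d^{-2})$ for $a$ in the pool.

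The drift $E[v(w_1)-v(w_0)\mid w_0]$ has zero $o$-coordinate. Its other coordinates are
$$z_a:\ \ \eta_a+\chi_a\frac{\operatorname{Re}(\zeta\kappa)}g,\qquad\quad\theta_{ab}:\ \ -\chi_b\eta_a-\chi_a\eta_b+\chi_a\chi_b\,O\big((gd)^{-2}\big).$$
Its inner product with any $x=(o,z,\theta)\in V$ therefore equals
$$\frac1g\sum_{b\in\text{pool}}\sum_{a\ne b}\eta_a(z_a-\theta_{ab})+\langle\epsilon,x_F\rangle .\tag{15}$$
Here $\epsilon$ has $g$ nonzero $z$-coordinates of size $O(g^{-1}d^{-2})$, and at most $g^2$ nonzero $\theta$-coordinates of size $O((gd)^{-2})$. Thus $\|\epsilon\|^2\le C/(rd^3)$. By Cauchy–Schwarz, each inner sum in (15) is at most $C\sqrt{\ell_b(x)/d}$ in absolute value.

*Step 3: a small singular value.* Choose $u$ with $\|u\|=1$ and $\mathcal Lu=\sigma\hat o$, $\sigma>0$. By stationarity,
$$\langle v,\mathcal Lu\rangle=E\langle v(w_0)-v(w_1),u(w_0)\rangle+E\langle P_{j_1}v(w_1),P_{j_1}u(w_0)\rangle .$$
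By (7), (11), (12), (14) and (15), the right side is at most
$$C\sqrt{\sigma/d}+C\sqrt{\Gamma\sigma/(rd^3)}\le C\sqrt{\sigma/d}.$$
By (13), the left side is at least $\sigma\sqrt M/2$. The smallest singular value of $\mathcal L$ therefore satisfies
$$\sigma_1\le\sigma\le\frac C{dM}\le\frac{C\lambda}{rd}.\tag{16}$$

*Step 4: a small eigenvalue.* By (12) applied on $\hat o^\perp$, the second smallest singular value of $\mathcal L$ is at least $1/\Gamma$. So there are unit vectors $u_1,u_2$ with
$$\sigma_1\mathcal L^{-1}=u_1u_2^T+\mathcal R,\qquad\|\mathcal R\|\le\gamma:=\Gamma\sigma_1\le Cd\lambda .$$
For $c_0$ small enough, $\gamma\le1/25$.

Since $\mathcal T$ is a contraction, $\langle h,\mathcal L^{-1}h\rangle\ge0$ for all $h$. Taking $h=u_1-u_2$ gives $\|h\|^4/4\le\gamma\|h\|^2$. Hence
$$\|\sigma_1\mathcal L^{-1}-u_1u_1^T\|\le2\sqrt\gamma+\gamma<1/2 .$$
By the Bauer–Fike theorem and continuity of eigenvalues, $\sigma_1\mathcal L^{-1}$ has an eigenvalue within $1/2$ of $1$. So $\mathcal T$ has an eigenvalue of modulus at least $1-2\sigma_1$.

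Now (3) and (16) give $\tau_f\ge cd/\lambda$. Since $\lambda\le c_0/d$, this is at least $c\Phi$, and Theorem 3 is proved. ∎

### D. Impact of the Choice of $f$

Theorems 1 and 3 together give the main result.

**Corollary 1.** *Let $\alpha=1$ and $0<\lambda\le1/2$. Over all channels with $r$ DUs, arbitrary block sizes and $\sum_jP_j\succeq\lambda I$,*
$$\sup\tau_f\asymp\begin{cases}\dfrac{r}{(r-f)\lambda}+\dfrac{r^2}{(r-f)^2},&0\le f\le r-2,\\[3mm]\dfrac{r^2}{\lambda},&f=r-1.\end{cases}$$

Forbidding any fixed fraction of the DUs, short of all of them, thus preserves the worst-case order of independent sampling. The choice $f=r-1$ has the largest worst-case order. When $\lambda\le1/r$, the choice $f=r-2$ improves on it by a factor of order $r$, using one random bit per step.

Convergence is also not monotone in $f$ on a fixed channel. The channel of Section V-B with $\nu=1/2$ has $\tau_0\le2$, whereas (10) gives $\tau_f\ge cd^2$ once $d\ge d_0$. These channels are highly structured, and the lower bounds do not assert that a ring is slow under independent Rayleigh fading.

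## VI. Conclusion

This paper determined, up to absolute constants, the worst-case transient convergence of uniformly sampled MCRBK with unit step-size, for every memory length and every $\lambda\le1/2$. A short memory improves the guarantee of independent sampling. A long memory costs a factor $d$ and an additive term $d^2$. The full cyclic penalty, a factor $r^2$ that persists as $\lambda\to0$, appears only when no choice is left. Whether the term $d/\lambda$ can occur with one antenna per DU remains open, as does the effect of memory on the noise floor.
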